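# A Sharp Complexity Threshold for Maximum Likelihood Estimation under the Endogenous Context-Dependent Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

The endogenous context-dependent multinomial logit model (Context-MNL) of Bai, El Housni, Rusmevichientong, and Topaloglu adds one parameter $\alpha>-1$ to the multinomial logit model. Its log-likelihood is concave once $\alpha$ is fixed, so the model can be estimated by a grid search over $\alpha$. We determine how far this search can be improved when each product has its own utility parameter and the data are choice counts written in binary. The answer changes at $\alpha^*=-\cos^2(\pi/8)\approx-0.854$. On each fixed compact interval above $\alpha^*$, the log-likelihood can be globally maximized within an additive error $\delta$ in time polynomial in the input length and $\log(1/\delta)$. On each interval that extends below $\alpha^*$, including the full range of the model, maximization within an additive error of one is NP-hard, even if no assortment has more than two products. On such an interval, the profile likelihood of $\alpha$ can also have $2^r$ separated peaks for a dataset of length polynomial in $r$. The hardness is of the weak kind and uses exponentially large counts.

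## 1. Introduction

A choice model has to be fitted to sales data before it can guide assortment or pricing decisions. For the multinomial logit model, this step is a convex program. Richer models often keep convexity only after a few structural parameters are frozen, and those parameters are then found by an outer search.

The Context-MNL model of Bai et al. (2023) appears to be the most favorable case, because there is a single structural parameter $\alpha$. Their Theorem 5.1 shows that the negative log-likelihood is convex in the utilities for every $\alpha$, and they propose solving one convex program at each point of a grid. With $T$ customers, the direct analysis of this method calls for roughly $T/\delta$ grid points to guarantee an additive error $\delta$. We ask whether the grid can be replaced by a search whose cost is polynomial in $\log(T/\delta)$, as one would expect if the profile likelihood were unimodal.

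### 1.1 Main Contributions

We study the estimation problem as formulated in Section 5 of Bai et al. (2023), with one free utility per product. Identical observations are recorded as counts in binary.

**Polynomial Time above the Threshold:** Let $\alpha^*=-(2+\sqrt2)/4=-\cos^2(\pi/8)$. On a fixed compact interval above $\alpha^*$, we find a globally $\delta$-optimal estimate by solving a number of convex programs that is polynomial in the number of products and $\log(T/\delta)$ (Theorem 3.1). This improves the dependence of grid search on $T$ and $1/\delta$ exponentially.

**Hardness below the Threshold:** If the interval extends below $\alpha^*$ by any amount, then no polynomial-time algorithm exists unless $\mathrm P=\mathrm{NP}$ (Theorem 4.1). The threshold also has an unconditional form. On compact intervals above it, the profile likelihood has polynomially many separated peaks. Below it, a dataset of length polynomial in $r$ can produce $2^r$ of them.

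**Origin of the Threshold:** For $\alpha\ge\alpha^*$, the Hessian in the utilities is diagonally dominant, so a disturbance cannot grow as it passes from one fitted utility to another. For $\alpha<\alpha^*$, a two-product assortment can act as an amplifier. We combine such amplifiers into a circuit whose input is $\alpha$.

**Scope:** Our hard datasets are adversarial and have exponentially large counts. They are consistent with grid search being polynomial in $T$ and $1/\delta$ on compact intervals. The hardness carries over to utilities that are linear in features, by taking indicator features. We do not claim the algorithm for general features.

### 1.2 Literature Review

The closest result is the convexity theorem of Bai et al. (2023). Their NP-hardness theorem concerns assortment optimization. To our knowledge, their grid search has not been improved, and no lower bound was known for estimating this model. The model's choice probabilities have the marginal exponential form of Mishra et al. (2014), with one scale for the products and another for the no-purchase option.

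Conditional convexity is also used for the nested logit model (Daganzo and Kusnic 1993, Pham et al. 2025). Pham and Mai (2026) give a global method for that model. It runs in polynomial time when the number of free dissimilarity parameters, the domain, and the tolerances are fixed. Our question concerns the dependence on the tolerance.

One nonconvex direction is known to suffice for NP-hardness in quadratic and multiplicative programming (Pardalos and Vavasis 1991, Matsui 1996). We borrow the idea of canceling many convex terms against one concave square. Those reductions choose linear constraints freely, whereas we can choose only counts. Repeated folding as a source of exponentially many oscillations is familiar from neural networks (Telgarsky 2016), and the truncated arcsine series in Appendix D appears in Hale and Trefethen (2008).

Our algorithm draws on two further ideas. Diagonally dominant Hessians that are stable in the maximum norm are central to matrix scaling (Cohen et al. 2017). Monotonicity limits the number of breakpoints in parametric minimum cut (Gallo et al. 1989), and Lemma 3.5 is an approximate analogue of that property.

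**Organization:** Section 2 sets up the problem and locates the threshold. Section 3 gives the algorithm, Section 4 gives the lower bounds, and Section 5 concludes. The appendices contain the remaining proofs.

## 2. Model

### 2.1 The Estimation Problem

There are $n$ products with utility parameters $\mu\in\mathbb R^n$, and $0$ denotes no purchase. Given a nonempty assortment $S$, the preference weights solve $v_i=e^{\mu_i}(1+\sum_{\ell\in S}v_\ell)^{-\alpha}$. Product $i\in S$ is chosen with probability $\phi_i(S)=v_i/(1+\sum_{\ell\in S}v_\ell)$.

We work with $t=1+\alpha>0$, so the threshold becomes $t^*=(2-\sqrt2)/4$. Write $\operatorname{sp}(u)=\log(1+e^u)$ and $z_S=\log\sum_{i\in S}e^{\mu_i}$. For real $z$, define $u=u_t(z)$ and $h_t(z)$ by
$$z=u+(t-1)\operatorname{sp}(u),\qquad h_t(z)=t\operatorname{sp}(u)=z+\operatorname{sp}(-u).\tag{1}$$
The solution is unique, because $dz/du=(1+te^u)/(1+e^u)$ lies between $1$ and $t$. Summing the equations for the weights shows that their total is $e^{u_t(z_S)}$. The *loss* of an observation is therefore
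$$-\log\phi_i(S)=h_t(z_S)-\mu_i\quad(i\in S),\qquad-\log\phi_0(S)=h_t(z_S)/t.\tag{2}$$

A dataset lists assortments $S$ with counts $N_{S,i}$ for $i\in S\cup\{0\}$, and $T\ge1$ is the sum of the counts. The total loss is $\mathsf{NLL}(t,\mu)$, and the *profile* is $\mathsf P(t)=\inf_\mu\mathsf{NLL}(t,\mu)$. Given $\delta\in(0,1]$, the *estimation problem on an interval $I$* asks for rational $t\in I$ and $\mu$ with $\mathsf{NLL}(t,\mu)\le\inf_I\mathsf P+\delta$.

We say that $\mathsf P$ has $k$ *valleys* in $I$ if there are $t_1<\dots<t_k$ in $I$ such that, somewhere between each consecutive pair, $\mathsf P$ exceeds its values at both points by at least one. Valleys are the separated peaks of the profile likelihood.

### 2.2 Properties of the Loss

The letters $c$ and $C$ denote positive constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. Primes on $h_t$ are derivatives in $z$. Differentiating (1) gives
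$$h_t'=\frac{te^u}{1+te^u},\qquad\rho_t:=\frac{h_t''}{h_t'}=\frac{1+e^u}{(1+te^u)^2}.\tag{3}$$

**Lemma 2.1 (Basic Estimates)**

(a) *We have $h_t(z)\ge\max\{z,0\}$. As $t$ grows, $h_t(z)$ increases and $h_t(z)/t$ decreases.*

(b) *If $t\le1/2$ and $z\ge0$, then $h_t(-z)\le e^{-z}$ and $h_t(z)-z\le e^{-2z}$.*

(c) *Uniformly for $t\le t'$ in a compact subset of $(0,\infty)$, we have $h_t'(z)\asymp e^z/(1+e^z)$, $h_t''\asymp h_t'(1-h_t')$, and $h'_{t'}(z)\le h_t'(z+C)$. Also, $1-h_t'(z)\le Ce^{-cz}$ for $z\ge0$.*

*Proof:* By (1), $u_t(z)$ decreases in $t$, and (a) follows from the two formulas for $h_t$. For (b), use $h_t\le h_1=\operatorname{sp}$ and $u_t(z)\ge z/t$. For (c), combine (3) with $u_t(z)=\min\{z,0\}+\max\{z,0\}/t+O(1)$, $u_{t'}\le u_t$, and $du/dz\asymp1$. ∎

**Lemma 2.2 (Threshold)** *If $t\ge t^*$, then $0<\rho_t\le2$. If $t<t^*$, then $\rho_t$ takes every value in $(0,1+\gamma]$, where $\gamma=\frac1{4t(1-t)}-1>1$, and there is a point where $\rho_t=1$ and $\rho_t'<0$.*

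*Proof:* As a function of $w=e^u$, $\rho_t$ starts at one, tends to zero, and has a derivative with the sign of $1-2t-tw$. If $t\ge1/2$, it decreases. Otherwise, it rises to $1/(4t(1-t))$ and then decreases, and this maximum exceeds two exactly when $t<t^*$. ∎

We also record the guarantee of grid search. By (1), the derivative of a purchase loss in $\log t$ is $t\operatorname{sp}(u)/(1+te^u)\in[0,1]$. The derivative of a no-purchase loss is at most that loss in absolute value. Hence $\log(T+\mathsf P)$ is $1$-Lipschitz in $\log t$. On a compact interval, $\mathsf P(t)\le\mathsf{NLL}(t,0)=O(T\log(n+1))$, so $O(T\log(n+1)/\delta)$ grid points suffice.

## 3. Estimation when $\alpha>\alpha^*$

**Theorem 3.1 (Polynomial-Time Estimation)** *Fix a compact interval $I\subset(t^*,\infty)$ with rational endpoints. The estimation problem on $I$ can be solved in time polynomial in the length of the dataset and $\log(1/\delta)$. The number of valleys of $\mathsf P$ in $I$ is bounded by a polynomial in $n$ and $\log T$.*

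We cover $I$ by pieces on which the profile is nearly a polynomial of low degree. A piece must be short where the fitted utilities are sensitive to $t$. We will show that high sensitivity forces some utility to rise permanently, which cannot happen often. Constants in this section depend only on $I$.

We first regularize the problem. Let $F(t,\mu)=\mathsf{NLL}(t,\mu)+\eta\sum_i\cosh\mu_i$ with $\eta>0$. This function is strongly convex in $\mu$. Let $\mu(t)$ be its minimizer and $\tilde{\mathsf P}(t)$ its minimum value. Appendix A proves the next lemma.

**Lemma 3.2 (Regularization)** *We can compute $\eta\in(0,1)$ and $B\ge1+\log n$, with $B=O(n\log(2nT/\delta))$ and $\log(T/\eta)\le B$, such that $\|\mu(t)\|_\infty\le B$ and $\mathsf P(t)\le\tilde{\mathsf P}(t)\le\mathsf P(t)+\delta/8$ for all $t\in I$.*

All quantities below are evaluated at $(t,\mu(t))$. For $i\in S$, put $\pi_{S,i}=e^{\mu_i-z_S}$ and $q_{S,i}=h_t'(z_S)\pi_{S,i}$. Both are zero for $i\notin S$, and $\pi_S(A)$ and $q_S(A)$ denote sums over $i\in A$. With $w_S=N_{S,0}/t+\sum_{i\in S}N_{S,i}$, the optimality conditions and the Hessian are
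$$\sum_Sw_Sq_{S,i}+\eta\sinh\mu_i=\sum_{S\ni i}N_{S,i},\tag{4}$$
$$H=\sum_Sw_Sh_t'(z_S)\Big[\operatorname{diag}(\pi_S)+(\rho_t(z_S)-1)\pi_S\pi_S^\top\Big]+\eta\operatorname{diag}(\cosh\mu_i).$$

Let $G=H^{-1}$. We compare $H$ with an electrical network on $\{0,\dots,n\}$ whose conductances are
$$\kappa_{ij}=\sum_Sw_Sh_t'(z_S)\pi_{S,i}\pi_{S,j},\qquad\kappa_{i0}=\sum_Sw_Sh_t''(z_S)\pi_{S,i}+\eta\cosh\mu_i.$$
Let $e_1,\dots,e_n$ be the unit vectors and $e_0=0$. The grounded Laplacian of the network is $\mathcal L=\sum_{0\le j<i\le n}\kappa_{ij}(e_i-e_j)(e_i-e_j)^\top$. The threshold enters this section only through the following lemma.

**Lemma 3.3 (Maximum Principle)** *We have $G\preceq3\mathcal L^{-1}$ and $\|Ge_i\|_\infty=G_{ii}$. Moreover, $\kappa_{ij}\|G(e_i-e_j)\|_\infty\le3$ for $0\le j<i\le n$.*

*Proof:* Drop the subscripts on $\pi$ and $\rho$. After division by $w_Sh_t'(z_S)$, assortment $S$ contributes $\operatorname{Var}_\pi x+\rho(\mathbb E_\pi x)^2$ to $x^\top Hx$ and $(1+\rho)\operatorname{Var}_\pi x+\rho(\mathbb E_\pi x)^2$ to $x^\top\mathcal Lx$. Since $\rho\le2$, we get $\mathcal L\preceq3H$.

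In row $i$ of each bracket in $H$, the diagonal entry exceeds the sum of the other absolute entries by at least $\pi_i(1-|\rho-1|)\ge0$. Thus $H$ is strictly diagonally dominant. For $y\ne0$, the largest absolute entry of $Gy$ must therefore occur in the support of $y$. This gives $\|Ge_i\|_\infty=G_{ii}$.

Now let $x=G(e_i-e_j)$, with $x_0=0$. The preceding bound gives $x_i\ge0\ge x_j$. Hence
$$\kappa_{ij}\|x\|_\infty\le\kappa_{ij}(x_i-x_j)\le3\kappa_{ij}(e_i-e_j)^\top\mathcal L^{-1}(e_i-e_j)\le3.\qquad∎$$

We measure sensitivity by
$$V(t)=B+\max_ib_iG_{ii},\qquad\text{where }b_i=\sum_SN_{S,0}\,q_{S,i}.$$

**Lemma 3.4 (Local Analyticity)** *For each $t\in I$, $\tilde{\mathsf P}$ extends holomorphically to the disc with center $t$ and radius $r(t)=c/(n^4V(t))$, where its modulus is at most $CTB$.*

The proof, in Appendix B, combines Lemma 3.3 with an implicit function argument. The radius can be exponentially small, so we must limit how often this occurs.

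**Lemma 3.5 (Sensitivity Forces Progress)** *Let $t\in I$ and $b_i>0$. Then $\mu_i(t')>\mu_i(t)+1$ for every $t'\in I$ with $t'\ge t+Cn^3/(b_iG_{ii})$.*

*Proof:* Take $t'>t$. Write $z_S',q_S',w_S'$ for the quantities at $t'$, and put $\Delta=\mu(t')-\mu(t)$. Note that $w_S'\le w_S$.

*Step 1: No utility falls by more than a constant.* Suppose that $\min_j\Delta_j=\Delta_k=-D<0$. For $S\ni k$, we have $z_S'=z_S-D+y$ for some $y\ge0$. Lemma 2.1(c) gives
$$q'_{S,k}\le e^{-y}\pi_{S,k}\,h_t'(z_S+y-D+C_1)$$
for a constant $C_1$. If $y\le D-C_1$, the right side is at most $q_{S,k}$ by monotonicity. Otherwise it is at most $Ce^{-D}q_{S,k}$, again by Lemma 2.1(c). For large $D$, the left side of (4) for product $k$ would thus be strictly smaller at $t'$ than at $t$, which is impossible. So $\Delta_j\ge-C$ for all $j$.

*Step 2: A cut of small conductance surrounds $i$.* The effective resistance between $i$ and $0$ is $(\mathcal L^{-1})_{ii}\ge G_{ii}/3$. Let $A$ contain the nodes reachable from $i$ along edges of conductance greater than $3n/G_{ii}$. A simple path of such edges has resistance below $G_{ii}/3$, so $0\notin A$. The total conductance $\kappa(A)$ of the edges leaving $A$ is at most $3n^3/G_{ii}$. Writing $h'=h_t'(z_S)$, we have
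$$q_S(A)(1-q_S(A))\le h'(1-h')\pi_S(A)+h'\pi_S(A)(1-\pi_S(A)).$$
Consequently,
$$\sum_Sw_Sq_S(A)(1-q_S(A))+\eta\sum_{j\in A}\cosh\mu_j\le C\kappa(A).\tag{5}$$

*Step 3: Comparison inside the cut.* Let $A_1=\{j\in A:\Delta_j\le1\}$. We claim that
$$q_S'(A_1)-q_S(A_1)\le Cq_S(A)(1-q_S(A)).\tag{6}$$
Since $q_{S,j}\asymp e^{\mu_j}/(1+e^{z_S})$, Step 1 gives $q'_{S,j}\le Cq_{S,j}$ for $j\in A_1$. This proves (6) when $q_S(A)\le1/2$. When $q_S(A)>1/2$, we use
$$q_S'(A_1)\le\frac{q_S'(A_1)}{q_S'(A)}\le\frac{q_S(A_1)}{q_S(A)}\le q_S(A_1)+1-q_S(A).$$
The middle inequality holds because $\Delta$ is smaller on $A_1$ than on $A\setminus A_1$.

Sum (4) over $A_1$ at both parameter values and subtract. By (5) and (6),
$$\Big(\frac1t-\frac1{t'}\Big)\sum_{j\in A_1}b_j=\sum_Sw_S'\big[q_S'(A_1)-q_S(A_1)\big]+\eta\sum_{j\in A_1}\big[\sinh(\mu_j+\Delta_j)-\sinh\mu_j\big]\le C\kappa(A).$$
If $i\in A_1$, this implies $t'-t\le Cn^3/(b_iG_{ii})$. Taking a larger constant in the statement proves the lemma. ∎

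**Proof of Theorem 3.1:** Start at the left endpoint of $I$. From the current point $t$, advance by a power of two in $[r(t)/16,r(t)/4]$, and stop at the right endpoint.

There are $O(n^4B)$ steps with $V(t)\le2B$. Assign every other step to a class $(i,K)$, where $i$ attains the maximum in $V(t)$ and $K$ is the power of two with $K\le b_iG_{ii}<2K$. Since $1\le K\le T/\eta$, there are $O(nB)$ classes. Points of one class are at least $c/(n^4K)$ apart. By Lemma 3.5, moving forward by $Cn^7$ points within the class raises $\mu_i$ by more than one. As $|\mu_i|\le B$, each class has $O(n^7B)$ points. The total number of steps is $O(n^8B^2)$.

By Lemma 3.4, Chebyshev interpolants of $\tilde{\mathsf P}$ of degree $k$ have error $O(TB\,2^{-k})$ on each piece (Trefethen 2013, Theorem 8.2). Degree $O(\log(2TB/\delta))$ thus gives a piecewise polynomial within $\delta/8$ of $\tilde{\mathsf P}$. Minimize it within $\delta/8$, and then minimize $F$ within $\delta/8$ at the resulting $t$. The output is $\delta$-optimal.

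The function $F$ is $\eta$-strongly convex and its minimizer lies in $[-B,B]^n$. The ellipsoid method therefore computes $\tilde{\mathsf P}(t)$, $\mu(t)$, and $V(t)$ to any polynomial number of bits in polynomial time. Interpolation and univariate polynomial minimization also take polynomial time.

Finally, for $\delta=1$, the piecewise polynomial is within $1/4$ of $\mathsf P$ and has polynomially many monotone parts. No monotone part contains two valleys. ∎

## 4. Estimation when $\alpha<\alpha^*$

**Theorem 4.1 (Hardness)** *Fix an interval $I\subseteq(0,\infty)$ whose interior contains a point below $t^*$. The following statements hold even if every assortment has at most two products.*

(a) *With counts written in binary, it is NP-hard to compute $\inf_I\mathsf P$ within an additive error of one, and it is NP-hard to solve the estimation problem on $I$ with $\delta=1$.*

(b) *For every $r$, there is a dataset of length polynomial in $r$ whose profile has $2^r$ valleys in $I$.*

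Fix a rational $t_0<t^*$ in the interior of $I$. Constants now depend only on $t_0$ and $I$. Put
$$h=h_{t_0},\qquad\tau(z)=z-\log h'(z),\qquad\beta=\pi t_0<1/2.$$
The function $\tau$ describes how the fitted utility of a rarely chosen product responds to the utility of its companion. Its slope is $1-\rho_{t_0}$. By Lemma 2.2, it folds a signal near one operating point and amplifies a signal near another.

The difficulty is that each such gate adds its own loss to the objective, and the losses of early gates overwhelm the output of later ones. We cancel these losses with further observations, leaving only a square of the input. Optimizing over $t$ supplies the one concave term that removes this square.

Until the last step, we allow positive real counts. Computing a real number means computing any requested number of its bits in polynomial time.

### 4.1 Simulating a Concave Square

A *program* is a function of $x=(x_0,\dots,x_d)$ of the form
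$$\Phi(x)=\sum_jw_j\,h\Big(\log\sum_{(k,a)\in J_j}e^{x_k+a}\Big)+\sum_k\ell_kx_k-\Gamma x_0^2+\text{constant},$$
where each $J_j$ contains one or two pairs of an index $k$ and a real *shift* $a$. The program has *magnitude* $W$ if $w_j\ge1/W$, $\Gamma\ge1$, and each of the following is at most $W$: the number of terms, $d$, $\sum_jw_j$, $\Gamma$, every $|\ell_k|$, and every $|a|$.

**Lemma 4.2 (Simulation)** *Let $\Phi$ have sufficiently large magnitude $W$, and put $R=20\log W$. There are a dataset, a number $P_0$, and a continuous increasing function $v(t)$ with $[-1,1]\subset v(I)$ such that*
$$\mathsf P(t)\le P_0+\Phi(x)+1\quad\text{whenever }\|x\|_\infty\le1\text{ and }x_0=v(t),\tag{7}$$
$$\mathsf P(t)\ge P_0-1+\min_{\|x\|_\infty\le R}\Big[\Phi(x)+\tfrac\Gamma2\min\{1,(x_0-v(t))^2\}\Big]\quad\text{for all }t>0.\tag{8}$$
*Assortments have at most two products, and nonzero counts are at least $c/W$. The construction takes time polynomial in the number of terms, $d$, $\log W$, and the largest absolute shift.*

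Appendix C gives the construction.

### 4.2 Gates and Cancellation of Their Losses

Let $m$ be a sufficiently large integer, and set
$$\epsilon=e^{-m},\qquad Q=e^{3m},\qquad L=m^4,\qquad\mathcal R=\{z:|\operatorname{Re}z|\le2L,\ |\operatorname{Im}z|\le(1-1/m)\beta\}.$$
For $|a|,|b|\le m$, a *gate* with input $x$ and output $y$ is
$$E(x,y)=\epsilon^{-1}h\big(\log(e^{x+a}+\epsilon e^{y+b})\big)-y+\epsilon y^2.$$
Let $Y(x)$ minimize $E(x,\cdot)$, and let $U(x)$ be the minimum value. Strong convexity gives
$$E(x,y)-U(x)\ge\epsilon\,(y-Y(x))^2.\tag{9}$$
The next two lemmas are proved in Appendix D.

**Lemma 4.3 (Gate)** *For real $|x|\le2L$, we have $|Y(x)-\tau(x+a)+b|\le m^Ce^{-m}$. The function $U$ extends holomorphically to $\mathcal R$, where $|U|\le e^{2m}$.*

**Lemma 4.4 (Cancellation)** *Let $\psi$ be holomorphic on $\mathcal R$, real at real points, and bounded by $e^{2m}$. There are weights $w_j\in[1,3Q]$ and an affine function $\ell$, with coefficients bounded by $e^{4m}$, such that*
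$$\Big|\sum_{|j|\le L^2}w_j\,h(x-j/L)+\ell(x)-Qx^2-\psi(x)\Big|\le e^{-\beta m^2/2}\qquad\text{for }|x|\le L/2.$$
*They can be computed in polynomial time from values of $\psi$ at real points.*

Cancellation costs a factor $e^{O(m)}$ in weight, but its error is $e^{-\Omega(m^2)}$. This difference lets us apply it along a chain whose length is proportional to $m$.

### 4.3 Encoding the Partition Problem

A *circuit* consists of two paths that start at a common root $0$. Each other node $k\in\{1,\dots,d\}$ has a parent $p(k)$ and parameters $a_k,b_k$, and every node has a weight $\lambda_k\ge0$. An input $v$ determines a trajectory and a cost through
$$X_0=v,\qquad X_k=\tau(X_{p(k)}+a_k)-b_k,\qquad J(v)=\sum_k\lambda_kX_k^2.$$
Call $v$ *good* if $J(v)\le1$ and $\|X\|_\infty\le1/2$. Call it *bad* if $J(v)\ge20$.

**Lemma 4.5 (Folding)** *Given nonnegative integers $s_1,\dots,s_r$, we can compute a circuit with $|a_k|,|b_k|\le C$ and $\lambda_k\in\{0\}\cup[1,e^{Cd}]$ that has the following properties. If some signed sum $\sum_j\pm s_j$ is zero, then some input is good. Otherwise, every input is bad. If all $s_j$ are zero, there are $2^r$ good inputs with a bad input between any two.*

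*Proof:* We first analyze an ideal system. Put $\Lambda=1000r(1+\sum_js_j)$ and $\theta_j=\Lambda^{-2}(2\Lambda)^{j-r}$. Starting from $\zeta_0=\xi_0$, define
$$\xi_j=\Lambda(\xi_{j-1}^2-1),\qquad\zeta_j=\Lambda(\zeta_{j-1}^2-1)+\theta_js_j,$$
$$J^\circ(\xi_0)=\frac1{100r}\sum_{j=0}^{r-1}(\xi_j^2+\zeta_j^2)+100\Lambda^4(\xi_r^2+\zeta_r^2).$$

If $|\xi_r|>1$, then $J^\circ\ge100$. Otherwise, backward induction gives $\big||\xi_j|-1\big|\le2/\Lambda$ for $j<r$. The scaled differences $D_j=(\zeta_j-\xi_j)/\theta_j$ satisfy
$$D_0=0,\qquad D_j=\tfrac12(\xi_{j-1}+\zeta_{j-1})D_{j-1}+s_j.$$
Forward induction shows that $|D_j|\le\Lambda$, that $|\zeta_j-\xi_j|\le1/\Lambda$, and that each multiplier is within $3/\Lambda$ of $\operatorname{sgn}\xi_{j-1}$. Hence
$$\Big|D_r-\sum_{j=1}^rs_j\prod_{l=j}^{r-1}\operatorname{sgn}\xi_l\Big|\le\frac{6r}\Lambda\sum_js_j\le0.01.\tag{10}$$

Solving backward from $\xi_r=0$ realizes all $2^r$ sign patterns of $(\xi_0,\dots,\xi_{r-1})$. The sums in (10) then cover all signed sums up to an overall sign. If one of them vanishes, the corresponding input has $J^\circ\le1/2$. If none vanishes, then $|\xi_r|\le1$ implies $|\zeta_r-\xi_r|\ge0.99\Lambda^{-2}$, so $J^\circ\ge49$ everywhere. If all $s_j=0$, each of the $2^r$ roots of $\xi_r$ has $J^\circ\le1/2$. Between two roots, some $\xi_j$ with $j<r$ vanishes, which forces $|\xi_r|>1$.

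We now realize this system with signals scaled by $\sigma=\Lambda^{-C_2r}$, for a large constant $C_2$. By Lemma 2.2, there is a point $a^\circ$ with $\tau'(a^\circ)=0$ and $c_0:=\tau''(a^\circ)/2>0$. Choose an even $l$ such that
$$\gamma_1:=\big(\Lambda/(c_0\sigma)\big)^{1/l}\in[\sqrt\gamma,\gamma].$$
This is possible with $l=O(r\log\Lambda)$ because $\gamma>1$. Lemma 2.2 also gives a point $a^\bullet$ with $\tau'(a^\bullet)=-\gamma_1$.

A *block* applies $x\mapsto\tau(a^\circ+x)-\tau(a^\circ)$ once, and then $y\mapsto\tau(a^\bullet+y)-\tau(a^\bullet)$ a total of $l$ times. These maps equal $c_0x^2(1+O(|x|))$ and $-\gamma_1y(1+O(|y|))$. The relative errors in the amplifying steps are bounded by a geometric series. Thus, for $|\xi|\le2\Lambda$, the block sends $\sigma\xi$ to
$$\sigma\big(\Lambda\xi^2+O(\sigma\Lambda^6)\big),$$
and all intermediate signals are $O(\sigma\Lambda^3)$.

Each path has $r$ blocks. Adjust the last $b_k$ in block $j$ to add $-\sigma\Lambda$ on the first path and $\sigma(\theta_js_j-\Lambda)$ on the second. At the root and the ends of blocks, use the coefficients of $J^\circ$ divided by $\sigma^2$ as weights. All other weights are zero.

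Suppose that $J(\sigma\xi_0)\le20$ or $J^\circ(\xi_0)\le20$. In the corresponding system, the normalized values at the root and the ends of blocks are at most $\Lambda$ in absolute value. The ideal maps are $4\Lambda^2$-Lipschitz on $[-2\Lambda,2\Lambda]$, so by induction the two systems differ by at most $C\sigma\Lambda^6(5\Lambda^2)^r$. For large $C_2$, this gives $|J(\sigma\xi_0)-J^\circ(\xi_0)|\le1/2$ and $\|X\|_\infty\le1/2$. All three properties follow. ∎

**Proof of Theorem 4.1:** Deciding whether a signed sum vanishes is the NP-complete Partition problem (Garey and Johnson 1979). Take the circuit of Lemma 4.5, and let $m=C_3d$ for a large integer constant $C_3$. Let $E_k,Y_k,U_k$ describe the gate with parameters $a_k,b_k$. Put $\Omega_k=Q(Q/\epsilon)^{d-\operatorname{depth}(k)}$ and
$$\Phi^*(x)=\sum_{k\ge1}\Omega_k\big[E_k(x_{p(k)},x_k)-U_k(x_{p(k)})\big]+\sum_k\lambda_kx_k^2.$$

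If $k'$ is the child of a node $k\ne0$, then $Q\Omega_{k'}=\epsilon\Omega_k$. With $\Gamma=Q\sum_{p(k)=0}\Omega_k$, we can therefore regroup the squares to get
$$\begin{aligned}\Phi^*(x)={}&\sum_{k\ge1}\Omega_k\big[E_k(x_{p(k)},x_k)-\epsilon x_k^2\big]+\sum_{k\ge1}\Omega_k\big[Qx_{p(k)}^2-U_k(x_{p(k)})\big]\\&+\sum_{k\text{ a leaf}}\epsilon\Omega_kx_k^2+\sum_k\lambda_kx_k^2-\Gamma x_0^2.\end{aligned}$$

The first sum already consists of terms allowed in a program. Approximate the second using Lemma 4.4 with $\psi=-U_k$, as Lemma 4.3 permits. Approximate the remaining positive squares by multiples of the case $\psi=0$. We obtain a program $\Phi$ of magnitude $W=e^{O(md)}$, with polynomially many terms and shifts bounded by $L$. For large $C_3$, we have $R\le L/2$ and
$$|\Phi-\Phi^*|\le e^{O(md)-\beta m^2/2}\le1\quad\text{on }[-R,R]^{d+1}.$$
Apply Lemma 4.2 to $\Phi$.

Say that a point $x$ of this box *tracks* $v$ if it satisfies each trajectory equation for input $v$ within $e^{-m/2}$. Since $\tau$ is Lipschitz, such a point has $\|x-X\|_\infty\le C^de^{-m/2}$. It follows that $|\sum_k\lambda_kx_k^2-J(v)|\le1$.

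If $v(t)$ is good, set $x_0=v(t)$ and $x_k=Y_k(x_{p(k)})$. By Lemma 4.3 and induction along the paths, this point lies in $[-1,1]^{d+1}$ and tracks $v(t)$. Thus $\Phi^*(x)\le2$, and (7) gives $\mathsf P(t)\le P_0+4$.

If $v(t)$ is bad, then $\Phi^*(x)+\frac\Gamma2\min\{1,(x_0-v(t))^2\}\ge19$ throughout the box. Indeed, both $\Gamma$ and $\epsilon\Omega_k$ are at least $e^{2m}$. By (9) and Lemma 4.3, a point with a smaller value would track $v(t)$ and give $J(v(t))<20$. Hence (8) gives $\mathsf P(t)\ge P_0+17$.

It remains to make the counts integral. Multiply them by an integer $Z\ge CW(|P_0|+20)$ of polynomial length, and round each within distance one. All losses are nonnegative, so the new profile is $Z\,\mathsf P(t)(1+O(W/Z))$ uniformly in $t$. It is at most $Z(P_0+5)$ at good inputs and at least $Z(P_0+16)$ at bad inputs. The dataset has polynomial length, and every good input equals $v(t)$ for some $t\in I$.

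An approximation of $\inf_I\mathsf P$ therefore decides Partition, and so does evaluating the loss at a $1$-optimal estimate. This proves (a). Taking all $s_j=0$ proves (b). ∎

## 5. Conclusion

For product-specific utilities and binary counts, Context-MNL estimation has a complexity threshold at $\alpha^*=-\cos^2(\pi/8)$. On compact intervals above it, grid search can be improved exponentially. Once the interval extends below it, estimation is NP-hard, although the search is over a single scalar and every inner problem is convex. We have not optimized the polynomial in Theorem 3.1. A practical version of the algorithm, and the complexity above the threshold with general product features, remain open.

## Appendix A: Proof of Lemma 3.2

Take any $\mu$ and sort the numbers $0,\mu_1,\dots,\mu_n$. Suppose that two consecutive numbers are more than $g$ apart. Let $A$ contain the products on the side of this gap away from zero. Move their utilities toward zero at unit speed until the gap has length $g$. Let $y$ be its current length, and define $\pi_S$ and $q_S$ at the current utilities.

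If $A$ lies above the gap, only purchases from $A$ have increasing losses. By Lemma 2.1(c), the rate of increase is
$$1-q_S(A)\le1-h_t'(z_S)+1-\pi_S(A)\le Cne^{-cy}.$$
If $A$ lies below the gap, every loss increases at a rate of at most $Cq_S(A)\le Cne^{-y}$.

Shortening all long gaps thus costs at most $Cn^2Te^{-cg}$. This is at most $\delta/16$ for $g=C\log(2nT/\delta)$, and the resulting vector has $\|\mu\|_\infty\le ng$. Choose a power of two $\eta$ between $\delta e^{-ng}/(64n)$ and $\delta e^{-ng}/(16n)$. Then $\tilde{\mathsf P}\le\mathsf P+\delta/8$. Finally, $\eta\cosh\mu_i(t)\le F(t,0)\le CT\log(n+1)$, which gives the required $B$. ∎

## Appendix B: Proof of Lemma 3.4

We use a quantitative implicit function theorem, with all norms being maximum norms. Suppose that $\Psi(\omega,\nu)$ is holomorphic and bounded by $M\ge1$ for $\|\omega\|,\|\nu\|<1$, with $\Psi(0,0)=0$ and $\partial_\nu\Psi(0,0)=\mathrm{Id}$. Then $\Psi=0$ has a holomorphic solution with $\|\nu(\omega)\|\le1/2$ for $\|\omega\|<c/M^2$, where $c$ does not depend on the dimension.

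To verify this, note that Cauchy's estimates along complex lines give $\|\Psi(\omega,0)\|\le M\|\omega\|$. For $\|\omega\|,\|\nu\|\le1/4$, they also give $\|\partial_\nu\Psi-\mathrm{Id}\|\le CM\max\{\|\omega\|,\|\nu\|\}$. Hence $\nu\mapsto\nu-\Psi(\omega,\nu)$ is a contraction of a ball of radius proportional to $1/M$. Its iterates from zero converge to the solution, which is real at real points whenever $\Psi$ is.

Fix $t$ and an assortment $S$, and put $u=u_t(z_S)=O(B)$. The function $\tilde u+(\tilde t-1)\operatorname{sp}(\tilde u)-\tilde z$ is bounded by a constant when $|\tilde u-u|<1$, $|\tilde t-t|<1/B$, and $|\tilde z-z_S|<1$. Its derivative in $\tilde u$ at the center is of order one. So $u_{\tilde t}(\tilde z)$ is holomorphic and within $1/2$ of $u$ for $|\tilde t-t|<c/B$ and $|\tilde z-z_S|<c$. By (3), throughout this region,
$$|h_{\tilde t}(\tilde z)|\le CB,\qquad|h_{\tilde t}'(\tilde z)|\le Ch_t'(z_S),\qquad|h'_{\tilde t}(\tilde z)-h_t'(z_S)|\le Ch_t''(z_S).$$

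Now let $\Psi(\tilde t,\nu)=G\,\nabla_\mu F(\tilde t,\mu(t)+\nu)$ for $|\tilde t-t|<c/V(t)$ and $\|\nu\|<c$. Marking perturbed quantities by tildes, the contribution of $S$ to the gradient changes by
$$wh'(\tilde\pi-\pi)+w(\tilde h'-h')\tilde\pi+(\tilde w-w)\tilde h'\tilde\pi.$$
Here $|\tilde\pi_i|\le C\pi_i$, $|\tilde w-w|\le C|\tilde t-t|N_{S,0}$, and
$$\tilde\pi-\pi=\sum_{1\le j<i\le n}\pi_i\pi_j\frac{e^{\nu_i}-e^{\nu_j}}{\sum_k\pi_ke^{\nu_k}}(e_i-e_j).$$
The regularizer changes coordinate $i$ by $O(\eta\cosh\mu_i)$. Since the gradient vanishes at the center,
$$\nabla_\mu F(\tilde t,\mu(t)+\nu)=\sum_{0\le j<i\le n}O(\kappa_{ij})(e_i-e_j)+\sum_iO(|\tilde t-t|\,b_i)\,e_i.$$

Lemma 3.3 gives $\|\Psi\|\le Cn^2$. After rescaling the variables, the implicit function theorem yields a holomorphic stationary point for $|\tilde t-t|<c/(n^4V(t))$. At real $\tilde t$, it is the unique minimizer. The value of $F$ along it is the required extension, and the bounds above show that its modulus is at most $CTB$. ∎

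## Appendix C: Proof of Lemma 4.2

We may assume that the constant in $\Phi$ is zero. Let $\Phi_+$ be the sum of the terms involving $h$. Put $\vartheta=t_0/t-1$, $K_0=K=W^{16}$, and $K_k=W^3$ for $k\ge1$. Put $\ell_0'=\ell_0+2\Gamma R$ and $\ell_k'=\ell_k$ for $k\ge1$. Below, $o(1)$ refers to $W\to\infty$.

For each variable $x_k$, create a *hub* product and write its utility as $x_k+M$. Here $M$ is $70\log W$ plus the largest absolute shift used, including $R$. A *satellite* $(k,a)$ is a new product whose intended utility is $x_k+a$. The dataset has four parts.

**Terms:** For each $j$, offer satellites for the pairs in $J_j$ and record $t_0w_j$ no-purchases. At the intended utilities, Lemma 2.1(a) places the total loss between $(1-|\vartheta|)\Phi_+(x)$ and $(1+|\vartheta|)\Phi_+(x)$.

**Linear parts:** For each $k$, offer a satellite $(k,R)$ alone and record $t_0K_k$ no-purchases. Offer a satellite $(k,-R)$ alone and record $K_k-\ell_k'$ purchases. At the intended utilities, the loss is at least
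$$K_k(1+\vartheta)(x_k+R)^++(K_k-\ell_k')(R-x_k)^+.\tag{11}$$
If $|x_k|\le1$ and $\vartheta$ is small, the loss exceeds (11) by $O(Ke^{-R})$, by Lemma 2.1(b).

**Ties:** Offer each satellite $(k,a)$ together with its hub. With $N=W^{60}$, record $Ne^{M-a}$ purchases of the hub and $N$ purchases of the satellite. If $y$ is the satellite's utility minus the hub's, the loss is
$$N\big[e^{M-a}\operatorname{sp}(y)+\operatorname{sp}(-y)\big]+N(1+e^{M-a})\big(h_t(z_S)-z_S\big).$$
The first part is convex and minimized at the intended value $y=a-M$. Its second derivative is at least $cN$ within distance one of that point. The second part is nonnegative. At the intended utilities, with $|x_k|\le1$ and $t\le1/2$, it is $O(W^{-10})$ by Lemma 2.1(b). There are $O(W)$ ties.

**Anchor:** Take two further products, called $1$ and $2$, and the assortments $\{1\}$ and $\{1,2\}$. Let $\phi^\circ$ be their choice probabilities at $t=t_0$ and $\mu_1=\mu_2=0$. Let $\mathrm{KL}$ be the sum, over both assortments, of $\sum_i\phi_i^\circ\log(\phi_i^\circ/\phi_i)$.

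By (2), $\log\phi_i(S)=\mu_i+t\log\phi_0(S)$. The two no-purchase probabilities differ, so these equations express $(\vartheta,\mu_1,\mu_2)$ smoothly in terms of the probabilities near $\phi^\circ$. Pinsker's inequality then gives $\mathrm{KL}\ge c\min\{1,\vartheta^2+\mu_1^2+\mu_2^2\}$. In particular, the Hessian at the origin is positive definite, and for small $\vartheta$,
$$\inf_{\mu_1,\mu_2}\mathrm{KL}=c_*\vartheta^2\big(1+O(|\vartheta|)\big).$$
The constant $c_*>0$ is half a Schur complement of that Hessian, so it is computable. Use the counts $K^2\phi_i^\circ(S)/(4\Gamma c_*)$.

**Analysis:** Subtract from $\mathsf{NLL}$ the minimum of the anchor loss and the minimum of the first part of each tie. The remainder $D$ is a sum of nonnegative contributions. Define
$$v(t)=-R-\frac{K\vartheta}{2\Gamma},\qquad D_0=\sum_k(2K_k-\ell_k')R-\Gamma R^2=(2+o(1))KR.$$
Let $P_0$ be $D_0$ plus the subtracted constants. Completing the square gives
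$$\Phi_+(x)+\sum_k\big[(2K_k-\ell_k')R+\ell_k'x_k\big]+K\vartheta(x_0+R)+\frac{K^2\vartheta^2}{4\Gamma}=D_0+\Phi(x)+\Gamma(x_0-v)^2.\tag{12}$$

If $|v|\le1$, then $|\vartheta|\le W^{-14}$, so $t\in I$. For $\|x\|_\infty\le1$, use the intended utilities and optimize the anchor. Then $D$ differs from the left side of (12) by
$$O\big(|\vartheta|W^5+WKe^{-R}+W^{-9}+K^2|\vartheta|^3\big)=o(1).$$
This proves (7).

For (8), take any $(t,\mu)$. If $D>3KR$, then $D\ge D_0+\Phi(0)+\Gamma$, which suffices. Otherwise, the anchor forces $|\vartheta|\le W^{-7}$, and the ties force every satellite to lie within $W^{-21}$ of its intended utility. The terms and linear parts have total count $O(K)$, and each loss is $O(1)$-Lipschitz in $\mu$. Evaluating them at the intended utilities therefore changes their total by $o(1)$.

Let $\bar x$ be the projection of $x$ onto $[-R,R]^{d+1}$. Expression (11) is at least its value at $\bar x_k$ plus $K_k|x_k-\bar x_k|/2$. Since $\Phi_+$ is $W$-Lipschitz, this surplus pays for replacing $x$ by $\bar x$ in the terms. The anchor contributes at least $(1-C|\vartheta|)\Gamma(v+R)^2$. Dropping the ties and using (12), we obtain
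$$D\ge D_0+\Phi(\bar x)+\Gamma(\bar x_0-v)^2-C|\vartheta|\Gamma(v+R)^2-o(1).$$
Finally, $(v+R)^2\le2(\bar x_0-v)^2+8R^2$, and (8) follows. ∎

## Appendix D: Proofs of Lemmas 4.3 and 4.4

Write $f=h''$ and $\hat f(\omega)=\int f(z)e^{-i\omega z}\,dz$. By Lemma 2.1, $f$ is a probability density with exponential tails. Both proofs rest on the next lemma, in which the half-width of the strip matches the decay rate of $\hat f$.

**Lemma D.1 (Strip and Transform)** *The functions $h$ and $\tau$ extend holomorphically to $|\operatorname{Im}z|<\beta$, with bounded imaginary parts. For real $\omega$, we have $ce^{-\beta|\omega|}\le|\hat f(\omega)|\le Ce^{-\beta|\omega|/2}$.*

*Proof:* On $|\operatorname{Im}u|<\pi$, the function $\operatorname{sp}$ is holomorphic and satisfies $|\operatorname{Im}\operatorname{sp}(u)|\le|\operatorname{Im}u|$. Starting from zero, iterate $u\mapsto z+(1-t_0)\operatorname{sp}(u)$. The iterates are holomorphic in $z$ and satisfy $|\operatorname{Im}u|\le|\operatorname{Im}z|/t_0<\pi$. They converge for real $z$ by contraction, and hence throughout the strip by Vitali's theorem. The first claim follows from $h=t_0\operatorname{sp}(u)$ and $\tau=z+\operatorname{sp}(-u-\log t_0)$.

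With $p=1/(1+e^u)$, we have $e^z=(1-p)p^{-t_0}$ and $h=-t_0\log p$. For $0<\operatorname{Re}\lambda<1$, integration by parts gives
$$\int f(z)e^{-\lambda z}dz=\lambda t_0\int_0^1(1-p)^{-\lambda}p^{t_0\lambda-1}dp=\frac{\Gamma(1+t_0\lambda)\,\Gamma(1-\lambda)}{\Gamma(1-(1-t_0)\lambda)},$$
where $\Gamma(\cdot)$ is Euler's function. Let $\lambda\to i\omega$ and use $|\Gamma(1+iy)|^2=\pi y/\sinh(\pi y)$. This gives $|\hat f(\omega)|^2\asymp(1+|\omega|)e^{-2\beta|\omega|}$. ∎

**Proof of Lemma 4.3:** A holomorphic function with bounded imaginary part has derivative at most a constant divided by the distance to the boundary. Thus, on $|\operatorname{Im}z|\le(1-\frac1{2m})\beta$, both $h$ and $\tau$ have derivative $O(m)$ and differ from their values at $\operatorname{Re}z$ by $O(\log m)$. On the real line, both are $\operatorname{sp}(z)+O(1)$.

The functions $\mathcal H(s)=h(\log s)$ and $\mathcal T(s)=\tau(\log s)=-\log\mathcal H'(s)$ are holomorphic for $|\arg s|<\beta$. They also extend to a fixed disc around zero. Indeed, $s=w(1+w)^{t_0-1}$ is invertible near $w=0$, and $\mathcal H=t_0\log(1+w)$ has nonzero derivative there.

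For $x\in\mathcal R$, put $s=e^{x+a}$. It follows that $\mathcal H$ and $\mathcal T$ are holomorphic on the disc with center $s$ and radius $c(1+|s|)/m$, with derivatives $O(m/(1+|s|))$. Moreover, $|e^{\mathcal T(s)}|\le m^C(1+|s|)$ and $|\mathcal H(s)|,|\mathcal T(s)|\le m^C$.

The stationarity condition for the gate is
$$y+b=\mathcal T(s+\epsilon e^{y+b})+\log(1-2\epsilon y).$$
On the disc $|y+b-\mathcal T(s)|\le1$, the right side is holomorphic and within $\epsilon m^C$ of $\mathcal T(s)$. By Rouché's theorem, the equation has exactly one root in that disc, and this root is simple. It therefore depends holomorphically on $x$, and it satisfies $|y+b-\mathcal T(s)|\le\epsilon m^C$. For real $x$, it is real by symmetry and equals $Y(x)$ by convexity. Substituting it into $E$ extends $U$, with $|U|\le m^C/\epsilon\le e^{2m}$. ∎

**Proof of Lemma 4.4:** We first approximate $\psi$ by a trigonometric polynomial. Define
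$$\varphi(z)=L\sum_{j=0}^{m^2-1}\binom{2j}{j}\frac{\sin^{2j+1}(z/L)}{4^j(2j+1)},$$
which truncates the series for $L\arcsin(\sin(z/L))$. On the real line, $|\varphi|\le\pi L/2$ and $|\varphi'|\le1$. For $|x|\le L/2$, we have $|\varphi(x)-x|\le L4^{-m^2}$.

The function $\varphi'$ is a trigonometric polynomial in $z/L$ of degree below $2m^2$. The maximum principle therefore gives $|\varphi'(z)|\le\exp(2|\operatorname{Im}z|/m^2)$. Integrating vertically shows that $\varphi$ maps the strip $|\operatorname{Im}z|\le(1-2/m)\beta$ into $\mathcal R$. The Fourier coefficients of the $2\pi L$-periodic function $\psi\circ\varphi$ thus satisfy
$$|c_\omega|\le e^{2m}e^{-(1-2/m)\beta|\omega|},\qquad\omega\in\mathbb Z/L.$$
Put $\psi_1(x)=\sum_{|\omega|\le m^2}c_\omega e^{i\omega x}$. Since $|\psi'|\le Ce^{2m}$ on $[-L,L]$, we get $|\psi_1-\psi|\le e^{-\beta m^2+O(m)}$ on $[-L/2,L/2]$.

Next, define the real function
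$$w(a)=2Q-\sum_{|\omega|\le m^2}\frac{\omega^2c_\omega}{\hat f(\omega)}e^{i\omega a}.$$
By Lemma D.1 and $2\beta<1$, we have $|w-2Q|\le Cm^{10}e^{(2+2\beta)m}\le Q$. Hence the weights $w_j=w(j/L)/L$ lie in $[1,3Q]$. Poisson summation gives
$$\frac1L\sum_{j\in\mathbb Z}f(x-j/L)\,e^{i\omega j/L}=\sum_{l\in\mathbb Z}\hat f(\omega+2\pi lL)\,e^{i(\omega+2\pi lL)x}.$$
For $|x|\le L/2$ and $|\omega|\le m^2$, the terms with $|j|>L^2$ and those with $l\ne0$ total $O(e^{-cL})$. Therefore,
$$\Big|\sum_{|j|\le L^2}w_j\,h''(x-j/L)-2Q-\psi_1''(x)\Big|\le e^{O(m)-cL}.$$

Choose $\ell$ so that $\sum_jw_jh(x-j/L)+\ell(x)$ has the same value and slope at zero as $Qx^2+\psi_1(x)$. Its coefficients are at most $m^CQ\le e^{4m}$ in absolute value. Integrating twice proves the stated bound.

Finally, the coefficients $c_\omega$ decay geometrically. A discrete Fourier transform of polynomially many real samples of $\psi\circ\varphi$ therefore computes them to any requested precision, and the remaining quantities are explicit. ∎
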